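# Identification of a Solid Tumor and Its Interaction Law from One Burden Curve in an Analytic Nonlocal Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an inverse problem for the nonlocal chemotherapy model of Bouhamidi, El Harraki and Melouani, with logistic or Gompertz growth, a linear kill term and a spatially uniform drug. The only observation is the total tumor mass on an arbitrarily short time window, under one dosing schedule that is nowhere analytic on that window. We prove that, in every space dimension, this scalar curve determines the initial cell density, the interaction kernel, the velocity law, the growth law and the drug sensitivity. The only ambiguities are a volume-preserving affine change of coordinates and a rescaling of the kernel. The initial density is any nonzero, nonnegative, bounded function with compact support. The kernel is nonzero, integrable and analytic. The velocity law is bounded and analytic, vanishes at zero and has linearly independent components. One symmetric situation is excluded, and it cannot occur when the kernel has nonzero integral. Without the nonlocal term, the same curve does not distinguish a tumor from its rearrangements.

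## Introduction

A chemotherapy schedule computed from a mathematical model is only as reliable as the calibration of that model. This is a serious difficulty for spatial models of cancer, whose unknowns are functions. Following Armstrong et al. [1], long-range interactions between cells are commonly described by a nonlocal velocity field. Keimer et al. [9] developed the characteristic theory of such balance laws. Bouhamidi et al. [2] coupled one of them to a drug equation and studied optimality conditions for the dose. Their optimality system requires the initial density, the interaction kernel and the velocity law, whereas the quantity most easily followed during treatment is one number, the tumor burden.

Identification results for nonlocal models generally use much richer data. Li et al. [11] recover the coefficients of aggregation models from a measurement map, and Chu et al. [7] recover the kernel of an opinion model from families of measurements. Chen and Ren [5] recover the initial state and coefficients of a cell invasion model from observations of the density. Closest to our question, Lorz et al. [12] observe only the total population in a selection model. They show that it does not determine the coefficients in general, and they obtain uniqueness under monotonicity assumptions. For ordinary differential models, Browning et al. [4] discuss how identifiability depends on the treatment schedule. To our knowledge, no earlier result recovers a spatial density and its interaction law from total mass alone.

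In this paper, we show that such a recovery is possible in the model of [2]. We take logistic or Gompertz growth, a linear kill term, a uniform drug and a bounded initial density with compact support. The kernel and the bounded velocity law are analytic and nondegenerate in the sense of Section 2. Theorem 5.1 states that *two tumors with the same burden on one time window, under one schedule that is nowhere analytic on that window, coincide up to the evident changes of coordinates and units*. Thus one function of time determines two functions of $N$ variables and a nonlinearity. No smoothness, monotonicity or genericity of the initial density is needed.

The first part of the proof uses established ideas. Observability through Lie derivatives goes back to Hermann and Krener [8]. Sussmann [14] and Sontag and Wang [13] showed that a single input can distinguish all distinguishable states of an analytic system, and Boullé et al. [3] use rough inputs for one-shot identification. Lemma 4.1 is a version of this principle. Aggregated outputs and the Cramér–Wold device appear in ensemble observability [6, 15]. These ideas do not say *which* tumors can be distinguished, and that is the question answered here. The new ingredients are a saturation limit that extracts local geometric information from the total mass, and a rigidity theorem that assembles this information.

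Section 1 presents the model, and Section 2 lists the assumptions. Section 3 constructs the solution. Section 4 extracts the information contained in the burden, and Section 5 reconstructs the tumor. Section 6 draws consequences for optimal dosing.

## 1. The Nonlocal Mathematical Model

### 1.1. Biological motivation

Cell motion conserves mass, so it affects the burden only indirectly: compression raises the density, and crowded cells proliferate more slowly. A systemic drug lowers the density everywhere at the same relative rate. Crowding and a saturating velocity respond differently to this change. Varying the dose can therefore separate the two mechanisms, and the pattern of compression carries information about the shape of the tumor.

### 1.2. Model Formulation

The dose $I$ belongs to
$$U_{ad}=\{I\in L^\infty(0,T):\ 0\le I\le M_{tol}\ \text{a.e.}\}.$$
The cell density $p(t,x)$, $x\in\mathbb R^N$, and the drug concentration $d(t)$ satisfy
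$$
\begin{cases}
\partial_tp+\operatorname{div}\big(V(K*p)\,p\big)=F(p)-\delta\,d\,p,& p(0)=p_0,\\
d'=\Gamma I-kd,& d(0)=0.
\end{cases}\tag{1}
$$
This is the system of [2] on the whole space, with a convolution kernel and with the kill and exchange terms used in its Section 5. The drug equation in [2] also contains diffusion, but its bounded solution with zero initial value does not depend on $x$. The constants $\Gamma,k>0$ are known. The growth law is
$$F(p)=rp(1-p)\quad\text{(logistic)}\qquad\text{or}\qquad F(p)=-rp\log p\quad\text{(Gompertz)}.\tag{2}$$
A general carrying capacity $K_p$ is reduced to $1$ by the substitution $p\mapsto K_p^{-1}p(t,K_p^{-1/N}x)$, which preserves the total mass.

### 1.3. Control and Identification Framework

We call $\Theta=(p_0,K,V,F,\delta)$ a *tumor*. Its burden and the cost functional of [2] are
$$M(t)=\int_{\mathbb R^N}p(t,x)\,dx,\qquad J(I)=\int_0^T\big(\alpha M+\beta I^2\big)\,dt+\gamma M(T),$$
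with $\alpha,\beta,\gamma>0$.

Two tumors $\Theta,\tilde\Theta$ are *equivalent* if $\tilde F=F$, $\tilde\delta=\delta$ and
$$\tilde p_0(x)=p_0(Ax+x_0),\qquad \tilde K(x)=cK(Ax),\qquad \tilde V(s)=A^{-1}V(s/c)\tag{3}$$
for some $x_0\in\mathbb R^N$, $c\ne0$ and matrix $A$ with $|\det A|=1$. In that case $\tilde p(t,x)=p(t,Ax+x_0)$, so no measurement of the burden can separate them.

A schedule $I\in U_{ad}$ is *probing* on $(t_1,t_2)\subset(0,T)$ if there is no subinterval of $(t_1,t_2)$ on which it agrees a.e. with a real analytic function. For example, take a constant dose in $(0,M_{tol})$ and add an arbitrarily small nonzero multiple of a smooth, nowhere analytic function.

## 2. Notations and Assumptions

Throughout, analytic means real analytic. We write $f_\#\mu$ for an image measure, and $C_b^2$ for the functions with bounded continuous derivatives up to order two. We set $V_\lambda(s)=V(\lambda s)$ and denote by $\sum_{n\ge1}v_ns^n$ the Taylor series of $V$ at $0$. We often use that a nonzero analytic function on a connected open set vanishes only on a null set.

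**Assumptions.** A tumor is *admissible* if the following hold.

- **(A1)** $p_0\in L^\infty(\mathbb R^N)$ is nonnegative, compactly supported and not a.e. zero. Moreover $\delta>0$, and $F$ is one of the laws (2) with $r>0$.
- **(A2)** $K\in L^1(\mathbb R^N)\cap C_b^2(\mathbb R^N)$ is analytic and not identically zero.
- **(A3)** $V\in C_b^2(\mathbb R;\mathbb R^N)$ is analytic, $V(0)=0$, and its components are linearly independent.
- **(A4)** Either $\int K\neq0$, or there is no matrix $P$ such that $V(-s)=PV(s)$ for all $s$.

**Remark.** For $N=1$, independence only means $V\not\equiv0$. The Gaussian kernel of [2] satisfies (A2) and (A4) for every $V$. The law $V(s)=(\tanh^2s,\dots,\tanh^{N+1}s)$ satisfies (A3), as well as the conditions imposed on $V$ in [2].

**Lemma 2.1 (Nondegeneracy).** *Let (A2) and (A3) hold.*

*a) Let $f\in L^\infty$ be compactly supported and not a.e. zero. Then $w=K*f$ is analytic and integrable, and tends to $0$ at infinity. The sets $\{w=0\}$, $\{\det\nabla^2w=0\}$ and $\{e\cdot\nabla w=0\}$, for $e\ne0$, are null.*

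*b) If $\eta\cdot v_n=0$ for all large $n$, then $\eta=0$.*

*Proof.* a) The function $w$ is analytic because $f$ has compact support. It is integrable and Lipschitz, so it tends to $0$. The Fourier transform of $f$ is nonzero a.e., so $w\not\equiv0$. Hence $w$ is not constant along all lines of direction $e$.

Replacing $w$ by $-w$ if necessary, assume $\sup w>0$. For small $\eta$, the maximum of $w(x)-\eta\cdot x$ over a fixed large ball is attained in the interior. Thus the range of $\nabla w$ has positive measure, and Sard's theorem gives $\det\nabla^2w\not\equiv0$.

b) The function $\eta\cdot V$ is a bounded polynomial vanishing at $0$. It is therefore zero, and $\eta=0$ by (A3). ∎

## 3. Existence and Uniqueness

We label cells by $\xi\in\Omega_0=\{p_0>0\}$. A state is a point
$$z=(X,q,\ell,\theta)\in\mathcal Z=L^\infty(\Omega_0)^N\times L^\infty(\Omega_0)\times L^\infty(\Omega_0)\times(0,\infty),$$
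and we associate with it
$$\rho=p_0^\theta e^\ell,\qquad \nu=X_\#(\rho e^q\,d\xi),\qquad W=K*\nu,\qquad M(z)=\int_{\Omega_0}\rho e^q\,d\xi .$$
Here $X$ is the position, $e^q$ the Jacobian and $\rho$ the density. The exponent $\theta$ absorbs the possibly unbounded function $\log p_0$ in the Gompertz case.

We define the transport, scaling and growth fields on $\mathcal Z$ by
$$\mathsf T_\lambda=\big(u(X),\,(\operatorname{div}u)(X),\,-(\operatorname{div}u)(X),\,0\big)\quad\text{with } u=V(\lambda W),\qquad \mathsf E=(0,0,1,0),$$
$$\mathsf R=(0,0,1-\rho,0)\ \ \text{(logistic)},\qquad \mathsf R=(0,0,-\ell,-\theta)\ \ \text{(Gompertz)}.$$
The characteristic form of (1) is
$$\dot z=\mathsf T_1+r\mathsf R-\delta d\,\mathsf E,\qquad z(0)=(\mathrm{id},0,0,1).\tag{4}$$

**Theorem 3.1 (Well-posedness).** *Let (A1)–(A3) hold and let $I\in U_{ad}$. Then (4) has a unique solution on $[0,T]$. The map $X(t)$ is the restriction of a $C^1$ diffeomorphism of $\mathbb R^N$ with Jacobian $e^{q(t)}$. The function $p$, equal to $\rho\circ X^{-1}$ on $X(\Omega_0)$ and to $0$ elsewhere, is a bounded weak solution of (1). If two such solutions, with the same $K,V,F,\delta,I$, coincide at some time, then their initial data coincide.*

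*Proof.* The fields are bounded and Lipschitz on bounded sets on which $\theta$ stays away from $0$. This gives a unique local solution. Along it, $X$ is the flow of $u=V(W)$, and $e^q$ is its Jacobian by Liouville's formula. Moreover
$$\frac{d}{dt}(\rho e^q)=\big(F(\rho)-\delta d\rho\big)e^q,$$
which gives the weak form of (1).

Since $V$ is bounded, $X(\Omega_0)$ stays in a fixed ball $B$. Since $F\le r$ and $d\ge0$, we have $M'\le r|B|$. This bounds $\operatorname{div}u$ and $q$. In the Gompertz case, $\theta=e^{-rt}$ and $\ell$ solves a linear equation with bounded source. In the logistic case, $\theta=1$ and $\dot\ell$ is bounded above, so $\rho$ is bounded and $\dot\ell$ is also bounded below. The solution is therefore global.

Finally, relabel the cells by their positions at a time $t_0$ and set
$$\theta^*=\theta/\theta(t_0),\qquad \ell^*=\ell-\theta^*\ell(t_0),\qquad q^*=q-q(t_0).$$
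These variables solve (4), with $p(t_0)$ in place of $p_0$ and with the initial condition imposed at $t_0$. Backward uniqueness for this differential equation proves the last assertion. ∎

By the solution of (1) we always mean this characteristic solution.

## 4. Information Contained in the Burden

In this section, $\Theta$ and $\tilde\Theta$ are admissible tumors. They receive the same schedule $I$, which is probing on $(t_1,t_2)$, and we assume that
$$M(t)=\tilde M(t),\qquad t_1<t<t_2.\tag{5}$$

### 4.1. Separation of Growth and Transport

The joint state $Z=(z,\tilde z,d)\in\mathcal Z\times\tilde{\mathcal Z}\times\mathbb R$ satisfies $\dot Z=f_0(Z)+If_1$, where $f_1=\Gamma\partial_d$ and
$$f_0=\big(\mathsf T_1+r\mathsf R-\delta d\,\mathsf E,\ \ \tilde{\mathsf T}_1+\tilde r\tilde{\mathsf R}-\tilde\delta d\,\tilde{\mathsf E},\ \ -kd\big).$$

We call an expression *elementary* if it is built in finitely many steps from
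$$d,\quad \theta,\quad X(\xi_i),\quad q(\xi_i),\quad \ell(\xi_i),\quad p_0(\xi_i)^\theta\log^jp_0(\xi_i)\quad(j\ge0)$$
and their counterparts for $\tilde\Theta$. The allowed steps are substitution into analytic functions on Euclidean spaces and integration over a label. An elementary function is such an expression with no free label. An elementary vector field is one with elementary components. The burdens and all the fields above are elementary.

Induction on the construction gives three properties.

1. Elementary functions and fields are analytic. Indeed, $\theta\mapsto p_0^\theta\in L^\infty$ is holomorphic for $\operatorname{Re}\theta>0$, and substitution into an analytic function is an analytic operation on $L^\infty$.
2. If $\phi,Y,Y'$ are elementary, so are the derivative $Y\phi$ and the bracket $[Y,Y']$.
3. If $\phi$ is elementary and the tangent vectors $U_n$ are bounded and tend to $0$ a.e., then $D\phi(Z)U_n\to0$. This follows from dominated convergence.

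Let $\mathcal I$ be the set of elementary functions that vanish at $Z(t)$ for all $t\in(t_1,t_2)$, and let $\Sigma$ be their common zero set. By (5), $M-\tilde M\in\mathcal I$. Let $\mathfrak g$ be the set of elementary fields $Y$ with $Y\mathcal I\subset\mathcal I$. It is a Lie algebra, and it is stable under multiplication by elementary functions.

Integral curves of analytic fields in Banach spaces are analytic. If $Y\in\mathfrak g$, $Z\in\Sigma$ and $\phi\in\mathcal I$, then $s\mapsto\phi(e^{sY}Z)$ has zero Taylor series at $0$. Hence *the flows of the fields in $\mathfrak g$ preserve $\Sigma$*. These flows are tools of the proof and need not correspond to any treatment.

**Lemma 4.1 (One schedule suffices).** *The fields $f_0$ and $f_1$ belong to $\mathfrak g$.*

*Proof.* Let $\phi\in\mathcal I$. Then $f_0\phi(Z(t))+I(t)f_1\phi(Z(t))=0$ for a.e. $t\in(t_1,t_2)$. Suppose that $f_1\phi(Z(t_0))\ne0$ for some $t_0$ in this interval. Near $t_0$, the curve $Z$ then solves the analytic equation
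$$\dot Z=f_0-\frac{f_0\phi}{f_1\phi}\,f_1.$$
So $I=-(f_0\phi/f_1\phi)(Z)$ agrees a.e. with an analytic function near $t_0$, a contradiction. Thus $f_1\phi\in\mathcal I$, and then $f_0\phi\in\mathcal I$. ∎

From now on, $\mathsf E,\mathsf R,\mathsf T_\lambda$ also denote the fields acting on both tumors at once, such as $(\mathsf E,\tilde{\mathsf E},0)$.

**Lemma 4.2 (Separation).** *We have $\tilde\delta=\delta$ and $\tilde F=F$. The fields $\mathsf E$, $\mathsf R$ and $\mathsf T_\lambda$, for all $\lambda>0$, belong to $\mathfrak g$.*

*Proof.* The bracket $[\partial_d,f_0]$ shows that $(\delta\mathsf E,\tilde\delta\tilde{\mathsf E},0)\in\mathfrak g$. Applying this field to $M-\tilde M$ gives $\delta M=\tilde\delta\tilde M$ on $\Sigma$. Hence $\delta=\tilde\delta$ and $\mathsf E\in\mathfrak g$. Removing from $f_0$ the terms that contain $d$, we obtain
$$Y_1=(\mathsf T_1+r\mathsf R,\ \tilde{\mathsf T}_1+\tilde r\tilde{\mathsf R},\ 0)\in\mathfrak g.$$

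Translations along $\mathsf E$ preserve $\Sigma$ and the class of elementary functions, so they preserve $\mathcal I$. Therefore $Y_\lambda(Z)=Y_1(Z+(\log\lambda)\mathsf E)$ belongs to $\mathfrak g$. Its first component is
$$\mathsf T_\lambda+r\lambda\mathsf R+r(1-\lambda)\mathsf E\quad\text{(logistic)},\qquad \mathsf T_\lambda+r\mathsf R-r(\log\lambda)\mathsf E\quad\text{(Gompertz)}.$$
Since $\mathsf T_\lambda M=0$, the function $Y_\lambda M$ equals, respectively,
$$rM-r\lambda\int\rho^2e^q\,d\xi\qquad\text{or}\qquad r\,\mathsf RM-rM\log\lambda .$$
On $\Sigma$ it equals $Y_\lambda\tilde M$ for all $\lambda>0$. The functions $1,\lambda,\log\lambda$ are linearly independent, so the two growth laws have the same type and $r=\tilde r$.

In the Gompertz case, $\mathsf T_\lambda+r\mathsf R\in\mathfrak g$, and $\mathsf T_\lambda(Z)\to0$ as $\lambda\to0$. Hence $\mathsf R\in\mathfrak g$.

In the logistic case, $\lambda^{-1}\mathsf T_\lambda+r\mathsf R\in\mathfrak g$. At a point $Z(t)$, we average $\lambda^{-1}\mathsf T_\lambda$ over $\lambda\in[\Lambda,2\Lambda]$. The $X$-component of the average is $O(1/\Lambda)$. Its $q$- and $\ell$-components are
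$$\pm\Big(\frac{V(2\Lambda W)-V(\Lambda W)}{\Lambda W}\cdot\nabla W\Big)(X).$$
They are uniformly bounded because $V$ is Lipschitz. They tend to $0$ a.e. as $\Lambda\to\infty$, because $V$ is bounded and $W=K*p(t)$ is nonzero a.e. The same holds for the second tumor. Property 3 gives $\mathsf R\phi(Z(t))=0$ for every $\phi\in\mathcal I$, so $\mathsf R\in\mathfrak g$.

In both cases, $\mathsf T_\lambda\in\mathfrak g$ follows by subtraction. ∎

**Lemma 4.3 (Distribution of the density).** *At every point of $\Sigma$,*
$$\rho_\#(e^q\,d\xi)=\tilde\rho_\#(e^{\tilde q}\,d\xi).$$

*Proof.* In the logistic case, $(\mathsf E-\mathsf R)^nM=n!\int\rho^{n+1}e^q\,d\xi$. In the Gompertz case, the flow of $\mathsf R$ replaces $\rho$ by any positive power of $\rho$. In both cases,
$$\int\rho^{n+1}e^q\,d\xi=\int\tilde\rho^{\,n+1}e^{\tilde q}\,d\xi\quad\text{on }\Sigma,\qquad n\ge0.$$
The compactly supported measures $\rho_\#(\rho e^qd\xi)$ and $\tilde\rho_\#(\tilde\rho e^{\tilde q}d\xi)$ have the same moments, so they are equal. The claim follows because $\rho,\tilde\rho>0$. ∎

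### 4.2. The Saturation Limit

A *configuration* is a triple $(\Omega,K,V)$, where $\Omega$ is a bounded Borel set of positive measure and $K,V$ satisfy (A2) and (A3). We associate with it the following analytic functions on $\mathbb R^N$:
$$
\begin{aligned}
w&=K*\mathbf 1_\Omega,& h_\lambda(x)&=\int_\Omega\nabla K(x-y)\cdot V_\lambda(w(y))\,dy,\\
a_\lambda&=V_\lambda'(w)\cdot\nabla w,& b_{\lambda\mu}&=V_\lambda(w)\cdot\nabla a_\mu-\operatorname{div}\big(V_\mu'(w)\,h_\lambda\big).
\end{aligned}\tag{6}
$$
Thus $a_\lambda$ is the divergence of the velocity $V_\lambda(w)$. When the mass $\mathbf 1_\Omega$ is transported by this velocity, $\partial_tw=-h_\lambda$, and $b_{\lambda\mu}$ is the material derivative of $a_\mu$. The *profile* of the configuration is the continuous map
$$S=\big(a_\lambda,\ b_{\lambda\mu}-b_{\mu\lambda}\big)_{\lambda,\mu\in\mathbb Q_{>0}}:\ \mathbb R^N\to\mathbb R^{\mathbb N}.$$

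Fix $t_0\in(t_1,t_2)$. Write $p=p(t_0)$ and $\Omega=\{p>0\}$, and let $S$ be the profile of $(\Omega,K,V)$. Define $\tilde p,\tilde\Omega,\tilde S$ in the same way.

**Theorem 4.1 (Joint distribution of density and profile).** *Under the hypotheses of this section,*
$$(p,S)_\#(dx|_\Omega)=(\tilde p,\tilde S)_\#(dx|_{\tilde\Omega}).\tag{7}$$

*Proof.* Let $Y\in\mathfrak g$ be a finite linear combination of the fields $\mathsf T_\lambda$ and $[\mathsf T_\lambda,\mathsf T_\mu]$. Let $a$ be the same combination of the functions $a_\lambda$ and $b_{\lambda\mu}-b_{\mu\lambda}$. At a general state, let $a[\nu]$ be obtained by replacing $\mathbf 1_\Omega\,dx$ by $\nu$ in (6). Differentiating $\mathsf T_\mu$ along $\mathsf T_\lambda$ shows that $Y$ acts on the first tumor by
$$\dot X=u[\nu](X),\qquad \dot q=-\dot\ell=a[\nu](X),\qquad\dot\theta=0.\tag{8}$$
Here $u[\nu]$ is the corresponding combination of the velocities $V_\lambda(W)$ and of the antisymmetrizations of $V_\mu'(W)\big(V_\lambda(W)\cdot\nabla W-h_\lambda\big)$. The flow of $Y$ leaves $\rho e^q$ unchanged.

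Set $g(s)=1-1/s$ in the logistic case and $g(s)=\log s$ in the Gompertz case. In both cases $\mathsf R\,g(\rho)=-g(\rho)$. Start from $Z(t_0)$ and follow $\mathsf R$ for the time $\log(1/\varepsilon)$, where $0<\varepsilon<1$. Then $X$ and $q$ are unchanged, and $\rho$ becomes $\rho_\varepsilon$, where
$$g(\rho_\varepsilon)=\varepsilon g(\rho).$$
The functions $\rho_\varepsilon$ are uniformly bounded and tend to $1$ pointwise. Since $g(1)=0$ and $g'(1)=1$, we also have $\varepsilon^{-1}\log\rho_\varepsilon\to g(\rho)$ pointwise.

Next follow $Y$ for the time $\varepsilon$. The weights $\rho_\varepsilon e^q$ are uniformly bounded. The right-hand sides of (8) are therefore bounded and Lipschitz in $X$ on bounded sets, uniformly in $\varepsilon$. So the flow exists for small $\varepsilon$ and moves $X$ by $O(\varepsilon)$. Moreover $\rho_\varepsilon e^q\to e^q$ in $L^1$, and $X_\#(e^qd\xi)=dx|_\Omega$. Hence $a[\nu]\to a$ locally uniformly along this short flow. The final values $q'_\varepsilon,\rho'_\varepsilon$ satisfy
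$$q'_\varepsilon=q+\varepsilon\,a(X)+o(\varepsilon)\ \text{ in }L^\infty,\qquad \varepsilon^{-1}\log\rho'_\varepsilon\to g(\rho)-a(X)\ \text{ a.e.}$$
The same statements hold for the second tumor.

The final joint state lies in $\Sigma$. We test Lemma 4.3 at this state with the bounded function $s\mapsto\exp(i\sigma\varepsilon^{-1}\log s)$, where $\sigma\in\mathbb R$. Dominated convergence gives
$$\int_\Omega e^{i\sigma(g(p)-a)}\,dx=\int_{\tilde\Omega}e^{i\sigma(g(\tilde p)-\tilde a)}\,dx .$$
For $\sigma\ne0$, replace $Y$ by $-Y/\sigma$. We obtain
$$\int_\Omega e^{i\sigma g(p)+ia}\,dx=\int_{\tilde\Omega}e^{i\sigma g(\tilde p)+i\tilde a}\,dx,$$
and the case $\sigma=0$ follows by continuity. All finite-dimensional Fourier transforms of the distributions of $(g(p),S)$ and $(g(\tilde p),\tilde S)$ thus agree. Since $g$ is a homeomorphism onto its image, (7) follows. ∎

For any configuration, let
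$$G=\{w\ne0,\ \det\nabla^2w\ne0\}.$$
This set is open and has full measure by Lemma 2.1. Its image $S(G)$ is $\sigma$-compact, hence Borel. So (7) implies the following matching property, together with its symmetric counterpart:
$$\text{for a.e. }\tilde x\in\tilde\Omega\text{ there is }x\in G\text{ with }S(x)=\tilde S(\tilde x).\tag{9}$$

## 5. Identification of the Tumor

### 5.1. Recovery of the Velocity Law

For two configurations and $s\ne0$, define the subspace
$$L_s=\{\tilde\eta\in\mathbb R^N:\ \tilde\eta\cdot\tilde V=\eta\cdot V_s\ \text{ for some }\eta\in\mathbb R^N\}.$$
Suppose that $S(x)=\tilde S(\tilde x)$ and that $w(x),\tilde w(\tilde x)\ne0$. Then $a_\lambda(x)=\tilde a_\lambda(\tilde x)$ for all $\lambda>0$. Dividing by $\lambda$ and integrating from $0$ gives
$$\frac{\nabla w(x)}{w(x)}\cdot V(\lambda w(x))=\frac{\nabla\tilde w(\tilde x)}{\tilde w(\tilde x)}\cdot\tilde V(\lambda\tilde w(\tilde x)).\tag{10}$$
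By analyticity this holds for all real $\lambda$. In particular, $\nabla\tilde w(\tilde x)\in L_s$ with $s=w(x)/\tilde w(\tilde x)$.

**Lemma 5.1 (Velocity law).** *For any two configurations, $L_s\ne\{0\}$ for only finitely many $s$. If (9) holds, then $\tilde V=A^{-1}V(\cdot/c)$ for an invertible matrix $A$ and some $c\ne0$.*

*Proof.* Consider the infinite matrix with rows $(\tilde v_n,s^nv_n)\in\mathbb R^{2N}$, $n\ge1$. If $L_s\ne\{0\}$, all its minors of order $2N$ vanish at $s$. These minors are polynomials in $s$. If there were infinitely many such $s$, they would vanish identically. There would then be polynomial vectors $Q_1,Q_2$, not both zero, with
$$Q_1(s)\cdot\tilde v_n=s^n\,Q_2(s)\cdot v_n\qquad\text{for all }n\text{ and }s.$$
For $n>\deg Q_1$, both sides must be zero. Lemma 2.1 b) gives $Q_1=Q_2=0$, a contradiction.

If (9) holds, then $\nabla\tilde w(\tilde x)$ lies in the finite union of the subspaces $L_s$ for a.e. $\tilde x\in\tilde\Omega$. By Lemma 2.1 a), one of these subspaces is $\mathbb R^N$. Thus $\tilde V$ is a matrix multiple of some $V_s$. The matrix is invertible because the components of $\tilde V$ are independent. ∎

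For an invertible $A$ and $c\ne0$, the *$(A,c)$-image* of a configuration $(\Omega,K,V)$ is
$$\big(A\Omega,\ \ c^{-1}|\det A|^{-1}K(A^{-1}\cdot),\ \ AV(c\,\cdot)\big).$$
A change of variables in (6) shows that $w$ and $h_\lambda$ become $c^{-1}w\circ A^{-1}$ and $c^{-1}h_\lambda\circ A^{-1}$, and that $S$ becomes $S\circ A^{-1}$. Translating $\Omega$ translates $w$ and $S$.

### 5.2. Rigidity of the Profile

The function $b_{\lambda\mu}$ contains the Hessian of $w$, mixed with nonlocal terms. The next lemma separates the two contributions. We use the following classical fact [10, Chapter III]. If $f\not\equiv0$ is bounded and holomorphic on $\operatorname{Re}\zeta\ge1$, then
$$\int_{\mathbb R}\frac{\log|f(1+it)|}{1+t^2}\,dt>-\infty.\tag{11}$$

**Lemma 5.2 (Local and nonlocal terms cannot cancel).** *Let $V$ satisfy (A3). Let $B\subset\mathbb R^N$ be an open ball, and let $w:B\to\mathbb R\setminus\{0\}$ be analytic and nonconstant. Let $O$ be a finite measure space and $\omega\in L^\infty(O)$. Let $\kappa:B\to L^\infty(O)^N$ and $c_0,c_1,c_2:B\to\mathbb R^N$ be analytic. Suppose that*
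$$\int_O\kappa(x,y)\cdot V_\lambda(\omega(y))\,dy=\sum_{j=0}^2c_j(x)\cdot V_\lambda^{(j)}(w(x)),\qquad x\in B,\ \lambda>0.\tag{12}$$
*Then both sides of (12) vanish.*

*Proof.* Replacing $V$ by $V(-\,\cdot)$ and changing signs if necessary, we may assume $w>0$. Since $|V(s)|\le C\min(|s|,1)$, the Mellin transform
$$\mathbf V(\zeta)=\int_0^\infty\big(V(s),V(-s)\big)\,s^{-\zeta-1}\,ds\in\mathbb C^{2N}$$
is holomorphic in the strip $0<\operatorname{Re}\zeta<1$.

Multiply (12) by $\lambda^{-1/2}$ and take the Fourier transform in $\log\lambda$. We have $V_\lambda^{(j)}(w)=w^{-j}\lambda^j\partial_\lambda^jV(\lambda w)$, so every term is a combination of derivatives of integrable functions of $\log\lambda$. On $\operatorname{Re}\zeta=1/2$, and hence in the strip, we obtain
$$\mathbf m_x(\zeta)\cdot\mathbf V(\zeta)=w(x)^\zeta\,\boldsymbol\pi_x(\zeta)\cdot\mathbf V(\zeta).\tag{13}$$
Here the dot product is bilinear, and
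$$\mathbf m_x=\Big(\int_{\omega>0}\kappa(x,\cdot)|\omega|^\zeta,\ \int_{\omega<0}\kappa(x,\cdot)|\omega|^\zeta\Big),\qquad
\boldsymbol\pi_x=\Big(c_0+\frac{\zeta c_1}{w}+\frac{\zeta(\zeta-1)c_2}{w^2},\ 0\Big).$$

Let $\mathcal P$ be the ring of holomorphic functions on $\operatorname{Re}\zeta>0$ that satisfy
$$|f(\zeta)|\le C(1+|\zeta|)^Ce^{C\operatorname{Re}\zeta}$$
for some $C$. For real $x$, it contains the components of $\mathbf m_x$ and of $w(x)^\zeta\boldsymbol\pi_x$. Its field of fractions is a subfield of the meromorphic functions in the strip.

Choose a basis $e_1,\dots,e_m$, over this field, of the span of the components of $\mathbf V$. After dividing the basis by a common denominator, we have $\mathbf V=\sum_ie_i\mathbf n_i$ with $\mathbf n_i\in\mathcal P^{2N}$. Then (13) yields
$$\mathbf m_x\cdot\mathbf n_i=w(x)^\zeta\,\boldsymbol\pi_x\cdot\mathbf n_i,\qquad\operatorname{Re}\zeta>0,\quad 1\le i\le m.\tag{14}$$

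Around any point of $B$, both sides of (14) extend holomorphically in $x$ to a complex ball that does not depend on $\zeta$. We take the principal branch of $w(x)^\zeta$. For such complex $x$, the functions $\mathbf m_x\cdot\mathbf n_i$ and $f=\boldsymbol\pi_x\cdot\mathbf n_i$ still belong to $\mathcal P$. If $\vartheta=\arg w(x)\ne0$, then (14) gives
$$|f(1+it)|\le C(1+|t|)^Ce^{\vartheta t}.$$
So $f$ decays exponentially along one half of this line. Applying (11) to $f(\zeta)\zeta^{-C}e^{-C\zeta}$, with $C$ large, we conclude that $f\equiv0$.

The points with $\arg w(x)\ne0$ are dense in the complex ball, because $w$ is nonconstant. Hence $\boldsymbol\pi_x\cdot\mathbf n_i=0$ for real $x$ as well. Both sides of (13) vanish, and the injectivity of the Fourier transform completes the proof. ∎

**Lemma 5.3 (Rigidity).** *Let $(\Omega,K,V)$ and $(\hat\Omega,\hat K,V)$ be configurations with the same velocity law. For a.e. $x\in\mathbb R^N$, every $\hat x\in\hat G$ with $\hat S(\hat x)=S(x)$ satisfies one of the following.*

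*a) $w(x+y)=\hat w(\hat x+y)$ for all $y\in\mathbb R^N$.*

*b) There is a matrix $P$ with $P^2=\mathrm{Id}$ and $V(-\,\cdot)=PV$, and $w(x+y)=-\hat w(\hat x+Py)$ for all $y\in\mathbb R^N$.*

*Proof.* **Step 1: values and gradients.** We apply Lemma 5.1 with $\tilde V=V$. For a.e. $x$, we have $w(x)\ne0$, and $\nabla w(x)$ lies in none of the proper subspaces among the $L_s$. By (10), $\nabla w(x)\in L_s$ for $s=\hat w(\hat x)/w(x)$. Hence $L_s=\mathbb R^N$, so $V_s=PV$ for some matrix $P$.

Then $Pv_n=s^nv_n$ for all $n$. Infinitely many $v_n$ are nonzero and $P$ has finitely many eigenvalues, so $s=\pm1$. If $s=1$, then (10) and (A3) give
$$\hat w(\hat x)=w(x),\qquad\nabla\hat w(\hat x)=\nabla w(x).\tag{15}$$
If $s=-1$, then $P^2=\mathrm{Id}$. The $(P,-1)$-image of the second configuration again has velocity law $V$, and at the point $P\hat x$ it falls under the case $s=1$. Alternative a) for this image is alternative b). It therefore suffices to treat (15).

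**Step 2: an analytic correspondence.** Cover $\hat G$ by countably many open sets $U$ on which $\nabla\hat w$ is a diffeomorphism. By (15), $\hat x=\chi(x)$ for one of the analytic maps
$$\chi=(\nabla\hat w|_U)^{-1}\circ\nabla w.$$
Write the domain of each $\chi$, with $\{w=0\}$ removed, as a countable union of open balls $B$. For each pair $(B,\chi)$, the set on which $\hat w\circ\chi=w$ and $\hat S\circ\chi=S$ is either null or all of $B$. We discard the countably many null sets. It remains to show that, in the second case, $\chi$ is a translation on $B$.

**Step 3: Hessians.** On $B$, set $H=\nabla^2w-(\nabla^2\hat w)\circ\chi$ and
$$Q_{\lambda\mu}=\big(V_\mu''(w)\cdot\nabla w\big)\big(h_\lambda-\hat h_\lambda\circ\chi\big)+V_\mu'(w)\cdot\big(\nabla h_\lambda-(\nabla\hat h_\lambda)\circ\chi\big).$$
Expanding (6) and using (15), we find
$$b_{\lambda\mu}-\hat b_{\lambda\mu}\circ\chi=V_\mu'(w)\cdot HV_\lambda(w)-Q_{\lambda\mu}.$$
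Since $S=\hat S\circ\chi$, this expression is symmetric in $\lambda$ and $\mu$. By continuity, for all real $\lambda,\mu>0$,
$$Q_{\lambda\mu}=Q_{\mu\lambda}+V_\mu'(w)\cdot HV_\lambda(w)-V_\lambda'(w)\cdot HV_\mu(w).\tag{16}$$

For fixed $\mu$, identity (16) has the form (12). The space $O$ is the disjoint union of $\Omega$ and $\hat\Omega$, and $\omega$ equals $w$ on the first part and $\hat w$ on the second. The map $\kappa$ is analytic because $K,\hat K,\chi$ are analytic and the two sets are bounded. Lemma 5.2 gives $Q_{\lambda\mu}=0$ for all $\lambda,\mu$. Hence
$$V_\mu'(w)\cdot HV_\lambda(w)=V_\lambda'(w)\cdot HV_\mu(w).$$
Since $H$ is symmetric, comparing the coefficients of $\lambda^m\mu^n$ gives
$$(n-m)\,w^{m+n-1}\,v_n\cdot Hv_m=0.$$
Lemma 2.1 b) gives first $Hv_m=0$ for every $m$, and then $H=0$.

Differentiating $(\nabla\hat w)\circ\chi=\nabla w$ and using the invertibility of the Hessian on $\hat G$, we get $D\chi=\mathrm{Id}$. So $\chi$ is a translation, and the identity $\hat w\circ\chi=w$ extends to $\mathbb R^N$ by analyticity. This is a). ∎

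### 5.3. The Identification Theorem

We can now state and prove the main result.

**Theorem 5.1 (One burden curve determines the tumor).** *Let $N\ge1$, and let the tumors $\Theta$ and $\tilde\Theta$ satisfy (A1)–(A4). Let $I\in U_{ad}$ be probing on an interval $(t_1,t_2)$. Then the burdens produced by $I$ coincide on $(t_1,t_2)$ if and only if $\Theta$ and $\tilde\Theta$ are equivalent.*

*Proof.* Equivalent tumors have equal burdens. Conversely, assume (5). Lemma 4.2 gives $\tilde F=F$ and $\tilde\delta=\delta$. Fix $t_0\in(t_1,t_2)$ and use the notation of Theorem 4.1.

By Lemma 5.1, $\tilde V=A^{-1}V(\cdot/c)$. Let $(\hat\Omega,\hat K,V)$ be the $(A,c)$-image of $(\tilde\Omega,\tilde K,\tilde V)$, and let $\hat p=\tilde p\circ A^{-1}$. Then (7) becomes
$$(\hat p,\hat S)_\#(dx|_{\hat\Omega})=|\det A|\ (p,S)_\#(dx|_\Omega).\tag{17}$$
As in (9), a.e. $x\in\Omega$ has a matching point $\hat x\in\hat G$. So one of the alternatives of Lemma 5.3 occurs. In case b), we replace $(A,c)$ by $(PA,-c)$. After translating $\hat p$ and $\hat\Omega$, we may therefore assume that
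$$\hat w=w,$$
and (17) still holds.

We apply Lemma 5.3 again to this normalized pair. Alternative b) would now give $|\Omega|\int K=\int w=0$ together with $V(-\,\cdot)=PV$, which (A4) excludes. In alternative a), $\hat x-x$ is a period of $w$. Since $w\not\equiv0$ tends to $0$ at infinity, $\hat x=x$. Thus there is a Borel set $G_0\subset G$ of full measure such that
$$x\in G_0,\quad \hat x\in G,\quad \hat S(\hat x)=S(x)\quad\Longrightarrow\quad\hat x=x.$$
The matching property gives $\hat S=S$ a.e. on $\Omega$, hence everywhere by analyticity. It follows that $S$ is injective on $G_0$.

Let $C\subset G_0$ be compact. Then $S(C)$ is compact and $S^{-1}(S(C))\cap G_0=C$. From (17) we obtain
$$|C\cap\hat\Omega|=|\det A|\,|C\cap\Omega|,\qquad\int_C\hat p\,dx=|\det A|\int_Cp\,dx.$$
The first identity gives $\mathbf 1_{\hat\Omega}=|\det A|\,\mathbf 1_\Omega$ a.e. Hence $|\det A|=1$, and $\hat\Omega=\Omega$ up to a null set. The second identity then gives $\hat p=p$. Moreover $(K-\hat K)*\mathbf 1_\Omega=0$, and the Fourier transform of $\mathbf 1_\Omega$ is nonzero a.e. Hence $\hat K=K$.

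We have proved the relations (3), with the densities taken at time $t_0$. The backward uniqueness in Theorem 3.1 carries them to time $0$. ∎

**Remark (Role of the assumptions).** Both nonlinear mechanisms are needed. If $V\equiv0$, then $p(t,x)$ depends on $x$ only through $p_0(x)$, so all rearrangements of $p_0$ have the same burden under every schedule. If $F(p)=rp$, then $M'=(r-\delta d)M$, whatever $K$ and $V$ are.

Analyticity of $K$ cannot be replaced by smoothness. For a compactly supported kernel, two sufficiently distant parts of a tumor can be translated separately without changing $M$ on $[0,T]$.

## 6. Consequences for Optimal Dosing

The cost $J$ involves the tumor only through its burden. Nevertheless, it retains all the spatial information in the model.

**Corollary 6.1 (The dosing problem determines the tumor).** *Two admissible tumors have the same cost, for every schedule and every horizon $T'\in(0,T]$, if and only if they are equivalent.*

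*Proof.* Suppose the costs agree. Choose a schedule that is probing on $(0,T)$, and let $m=M-\tilde M$. Then
$$\gamma m(T')+\alpha\int_0^{T'}m\,dt=0\qquad\text{for all }T'\in(0,T].$$
Hence $m=0$, and Theorem 5.1 applies. The converse is immediate. ∎

We finally consider approximate fits. For admissible tumors with the same type of growth law, we write $\Theta_n\to\Theta_\infty$ if the following hold:

- the constants $r_n$ and $\delta_n$ converge to those of $\Theta_\infty$;
- the kernels and velocity laws converge in $C_b^2$;
- the initial densities converge in $L^1$, with a common bound and supports in a common ball.

**Corollary 6.2 (Consistency of calibration).** *Let $\mathcal K$ be a class of admissible tumors that is sequentially compact for this convergence, and let $\Theta,\Theta_n\in\mathcal K$. Suppose that $M_n\to M$ in $L^2(t_1,t_2)$ under one schedule that is probing on $(t_1,t_2)$. Then every subsequential limit of $(\Theta_n)$ is equivalent to $\Theta$, and*
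$$\sup_{I\in U_{ad}}|J_n(I)-J(I)|\to0.$$
*In particular, if $I_n$ is optimal for $\Theta_n$, then $J(I_n)\to\inf_{U_{ad}}J$.*

*Proof.* Suppose that $\Theta_n\to\Theta_\infty$ along a subsequence. We write (4) with labels in a common ball, giving zero density to the labels at which the initial density vanishes. The bounds in the proof of Theorem 3.1 are uniform in $n$ and $I$. Set
$$e_n=\|X_n-X_\infty\|_{L^\infty}+\|q_n-q_\infty\|_{L^\infty}+\|\ell_n-\ell_\infty\|_{L^1}+|\theta_n-\theta_\infty|.$$
The powers $p_{0,n}^\theta$ converge in $L^1$, uniformly for $\theta$ in compact subsets of $(0,\infty)$. Therefore
$$\|\rho_n-\rho_\infty\|_{L^1}+\|W_n-W_\infty\|_{C_b^1}\le Ce_n+o(1).$$
Equation (4) gives $e_n(t)\le C\int_0^te_n\,ds+o(1)$, uniformly in $I$. By Gronwall's inequality, $M_n\to M_\infty$ uniformly in $t$ and $I$.

Under the probing schedule, we thus have $M_\infty=M$ on $(t_1,t_2)$. By Theorem 5.1, $\Theta_\infty$ is equivalent to $\Theta$, so $J_\infty=J$. Compactness gives uniform convergence of the whole sequence $J_n$. Finally,
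$$J(I_n)-\inf_{U_{ad}} J\le2\sup_{U_{ad}}|J_n-J|.\qquad∎$$

## Conclusion

Under (A1)–(A4), the response of the total mass to one probing schedule, on an arbitrarily short window, determines every unknown of the nonlocal model (1) up to its natural symmetries. The nonlocal interaction is what makes the geometry of the tumor visible in this response. Within compact classes of tumors, fitting the curve is a consistent way to calibrate the optimal control problem.

The result is a uniqueness theorem. It relies on analytic continuation and gives no rate of stability, so it does not imply that accurate reconstruction from noisy clinical data is feasible. It also leaves three cases open: the symmetric situation excluded by (A4), such as an odd kernel with an odd velocity law; unbounded velocity laws, such as the linear law simulated in [2]; and a spatially heterogeneous drug.
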